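# Continuous prox-linear methods cannot minimize every convex composition with convergence rate $O(1/k^2)$

Claude

*Autonomous unpublished manuscript*

**1.** Nesterov [1] minimizes the composition of a sublinear function with smooth convex functions to accuracy $O(1/k^2)$ by solving $k$ linearized auxiliary problems. He imposes a sign condition $(*)$ that makes the objective convex. This note shows that convexity of the objective cannot replace $(*)$.

The lower bound applies to deterministic methods that use only the solutions of the auxiliary problems, stay in their affine hull, and depend on them continuously. In dimension at least $N$, the worst-case error of such a method after fewer than $N$ steps is at least of order $(\log^*N)/N^2$. Here $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most 1. We also construct a method in this class with error $2^{O(\log^*N)}/N^2$. Thus the loss is unbounded, but it grows more slowly than every fixed iterate of the logarithm.

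**2.** Let $Q$ be a closed convex subset of a Hilbert space $E$. We study the problem

$$\min\{\varphi(x)\mid x\in Q\},\qquad \varphi(x)=F(f_1(x),\dots,f_m(x)). \tag{1}$$

The function $F:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous of degree one. Each $f_i$ is convex, with an $L^{(i)}$-Lipschitz gradient. We assume that $\varphi$ is convex and that (1) has a solution $x^*$, with value $\varphi^*$.

Let $\varphi_y$ be the convex function obtained by replacing every $f_i$ by its tangent at $y$. Fix $L>0$ such that $L\ge\sum_i|\lambda^{(i)}|L^{(i)}$ for all $\lambda\in\partial F(0)$. Then

$$|\varphi(x)-\varphi_y(x)|\le \tfrac L2\|x-y\|^2. \tag{2}$$

Condition $(*)$ requires $f_i$ to be affine whenever some $\lambda\in\partial F(0)$ has $\lambda^{(i)}<0$. It implies $\varphi_y\le\varphi$, and under it $L$ can be taken to be the constant $F(\overline L)$ of [1]. We do not assume $(*)$.

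Put
$$T(y,v,A)=\operatorname{argmin}\{\varphi_y(x)+\tfrac A2\|x-v\|^2\mid x\in Q\},$$
and consider methods of the following form.

0) A starting point $x_0$ is given.

1) Iteration $k\ge1$.

a) From $x_0,\dots,x_{k-1}$ compute two points $y_k,v_k$ of their affine hull and a number $A_k>0$.

b) Set

$$x_k=T(y_k,v_k,A_k). \tag{3}$$

After $N-1$ iterations the method returns $y_N$. We call the method *continuous* if the rules in a) are continuous functions of $x_0,\dots,x_{k-1}$. They may depend arbitrarily on $N,L,F,Q$ and on the distance $R=\|x_0-x^*\|$.

Every scheme (3) with coefficients fixed in advance is continuous. This includes method (11)–(13) of [1] with $A_k\equiv L$, its scheduled restarts, and nested loops of prescribed lengths.

Drusvyatskiy and Paquette [2] accelerate the prox-linear method for general compositions, but their $O(1/k^2)$ estimate is for the case $\varphi_y\le\varphi$. Without this inequality, the best earlier deterministic guarantee I know comes from Catalyst [3], which loses a logarithmic factor in the number of steps. Carmon, Jambulapati, Jin and Sidford [4] remove such factors by randomization.

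The flows in the proof below act as the dual multipliers of performance estimation [5]. The first sum in (9) is a probabilistic counterpart of the triangular factorization of these multipliers by Grimmer, Jo and Park [6]. The unbounded factor comes from playing this sum against the second one.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\dim E\ge N$ and $L,R>0$. For every continuous method (3) there is a problem (1), with convex $\varphi$, $Q=E$, $m=3N$ and $\|x_0-x^*\|=R$, for which*

$$\varphi(y_N)-\varphi^*\ge c\,\frac{LR^2\log^*N}{N^2}.$$

**Proof.** After translation and scaling, $x_0=0$, $L=1$ and $R^2=N^3$. All vectors chosen below lie in a fixed copy of $\mathbb R^N$ in $E$.

We first describe the example. Given points $x_1,\dots,x_{N+1}$, compute $y_k,v_k,A_k$ by the rules of the method, taking $v_N=y_N$ and $A_N=1$. For $k\le N$ put

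$$d_k=\|y_k-x_k\|,\qquad G_k=A_k(v_k-x_k)+y_k-x_k,$$
$$\omega_k(z)=\max_{\|e\|\le d_k}\{\langle e,z\rangle-\tfrac12\|e\|^2\}.$$

The Huber function $\omega_k$ is convex and nonnegative. Its gradient is 1-Lipschitz and has norm at most $d_k$. Put $d_{N+1}=\psi_{N+1}=0$. Given vectors $e_k$ with $\|e_k\|\le d_k$, define

$$\begin{aligned}
\gamma'_{kj}&=\langle G_k,x_k-x_j\rangle+\omega_k(x_j-x_k)+(\tfrac12d_j^2-2d_kd_j)_+,&&j\le N,\\
\gamma''_{kj}&=\langle G_k,x_k-x_j\rangle+\langle e_k,x_j-x_k\rangle-\tfrac12\|e_k\|^2+\tfrac12d_j^2,&&j\le N+1.
\end{aligned} \tag{4}$$

Suppose that numbers $\psi_1,\dots,\psi_N\ge0$ satisfy all the inequalities

$$\psi_k\le\psi_j+\gamma'_{kj},\qquad \psi_k\le\psi_j+\gamma''_{kj}. \tag{5}$$

Let $\varphi$ be the maximum of zero and the $2N$ functions

$$\begin{aligned}
p_k(x)&=\psi_k+\langle G_k,x-x_k\rangle-\omega_k(x-x_k),\\
\hat p_k(x)&=\psi_k+\langle G_k-e_k,x-x_k\rangle+\tfrac12\|e_k\|^2.
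\end{aligned}$$

This is a composition (1) with $2N$ affine components, $N$ Huber components and $L=1$. Since $p_k\le\hat p_k$, we have $\varphi=\max(0,\hat p_1,\dots,\hat p_N)$, so $\varphi$ is convex. The concave functions $p_k$ affect only its linearizations. By (5) with $j=N+1$, the point $x^*=x_{N+1}$ is a minimizer and $\varphi^*=0$.

The tangent to $p_j$ at $y_j$ has slope $A_j(v_j-x_j)$, and its value at $x_j$ is $\psi_j+d_j^2/2$. The tangent to $p_k$ at $y_j$ has value at most $p_k(x_j)+\min(d_j^2/2,\,2d_kd_j)$ at $x_j$. By (5), neither this number nor $\hat p_k(x_j)$ exceeds $\psi_j+d_j^2/2$.

Hence $A_j(v_j-x_j)\in\partial\varphi_{y_j}(x_j)$, which is equivalent to (3). By induction, the method generates the prescribed points. Its error is

$$\varphi(y_N)\ge p_N(y_N)\ge\psi_N. \tag{6}$$

It remains to solve (5) with a large $\psi_N$. Regard each inequality in (5) as an arc from $k$ to $j$, of the first or second kind, with cost (4). Assign positive probabilities to the $2N+1$ arcs leaving each $k\le N$. This defines a Markov chain absorbed at $N+1$.

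Start the chain at $N$. Let the *flows* $\lambda'_{kj},\lambda''_{kj}$ be the expected numbers of traversals of the arcs, and let $\lambda_{kj}$ be their sum. Let $H_j(l)$ be the probability that the chain started at $j$ visits only states greater than $l$. Put

$$\beta_k=H_k(k-1),\qquad b_k=\sum_j\lambda_{kj}H_j(k),$$

and define the coordinates of the points by

$$x_j^{(l)}=\tfrac N2\,(H_j(l-1)+H_j(l)),\qquad 1\le l\le N.$$

Then $\|x_{N+1}\|^2=N^3$, $x_k^{(k)}=N\beta_k/2$, and $x_k^{(l)}=0$ for $l>k$. Thus $y_k$ and $v_k$ vanish in the coordinates $l\ge k$, and

$$d_k\ge N\beta_k/2. \tag{7}$$

The function $j\mapsto H_j(l)$ vanishes for $j\le l$ and is harmonic for $j>l$. Therefore $q_k=\sum_j\lambda_{kj}(x_j-x_k)$ satisfies

$$q_k^{(l)}=0\ \ (l<k),\qquad q_k^{(k)}=\tfrac N2b_k,\qquad q_k^{(l)}\ge N\sum_j\lambda_{kj}H_j(l)\ \ (l>k). \tag{8}$$

Let $w''_k=\sum_j\lambda''_{kj}$ and $\bar x_k=\sum_j\lambda''_{kj}x_j/w''_k$. Choose $e_k$ to be the maximizer in the definition of $\omega_k(\bar x_k-x_k)$. Let $\psi_k$ be the expected total cost of the chain started at $k$. By (8), $-\langle G_k,q_k\rangle=(A_k+1)N^2b_k\beta_k/4$. Consequently

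$$\psi_N=\frac{N^2}4\sum_k(A_k+1)b_k\beta_k+\sum_k\kappa_k, \tag{9}$$

where

$$\kappa_k=\sum_j\lambda'_{kj}\big[\omega_k(x_j-x_k)+(\tfrac12d_j^2-2d_kd_j)_+\big]+w''_k\,\omega_k(\bar x_k-x_k)+\tfrac12\sum_j\lambda''_{kj}d_j^2.$$

All these terms are nonnegative. In particular, the expected cost of one step from any state is nonnegative, so every $\psi_k\ge0$. In Section 3 we prove the following estimate.

**Lemma.** *For every choice of positive arc probabilities, $\psi_N\ge cN\log^*N$.*

Now require all arc probabilities to be at least a small $\tau>0$. The costs and the numbers $\psi_j$ depend continuously on these probabilities. At each state, consider the admissible distributions that minimize the mean of "arc cost plus $\psi$ at the end of the arc". By Kakutani's fixed point theorem, some choice of probabilities is minimizing at every state for its own costs and its own $\psi$. For this choice, (5) holds up to an error $O(\tau)(1+\max_j\psi_j)$.

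The points lie in $[0,N]^N$ and the rules are continuous, so the costs are bounded independently of $\tau$. The inequalities for $j=N+1$ then bound $\max_j\psi_j$. Let $\tau\to0$ along a subsequence on which all the data converge. The limit satisfies (5) and $\psi_N\ge cN\log^*N$. Since $R^2/N^2=N$, the theorem follows from (6). ∎

**3.** We now prove the Lemma. Write $\psi_N=s^2N/4$. By (9),

$$\sum_kb_k\beta_k\le s^2/N,\qquad \sum_k\kappa_k\le s^2N/4.$$

If $s^2$ is small compared with $\log^*N$, the first bound will force the chain to make a very long jump from a small set of states. The second bound will exclude that jump.

a) Read the trajectory backward from $N+1$. Put $w_j=\sum_i\lambda_{ji}$ and $w_{N+1}=1$. The reversed trajectory is a Markov chain that moves from $j$ to $k$ with probability $\lambda_{kj}/w_j$, and stops at $N$ with probability $1/w_N$.

Call its successive minima $r_1>\dots>r_\nu=\ell$ *records*, and put $r_0=N+1$. For $k\le l\le N$, decomposition at the last forward visit to $k$ gives

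$$\Pr(k\text{ is a record whose predecessor exceeds }l)=\sum_j\lambda_{kj}H_j(l). \tag{10}$$

In particular, $k$ is a record with probability $b_k$. Also $\Pr(\ell=k)\le\min(b_k,\beta_k)$. With $\epsilon_k=\beta_k/b_k$, the Cauchy–Schwarz inequality yields

$$\mathbb E\sum_{i=1}^\nu\sqrt{\epsilon_{r_i}}=\sum_k\sqrt{b_k\beta_k}\le s,\qquad \Pr(\ell\in V)\le s\sqrt{|V|/N} \tag{11}$$

for every set $V\subset\{1,\dots,N\}$. Hence $s\ge1$.

Let $\pi_k$ be the law of the minimum of the reversed chain started at $k$. Let $\mathcal F_i$ be the reversed history up to the first arrival at $r_i$, or the whole history if $i>\nu$. The conditional laws $\mu_i$ of $\ell$ given $\mathcal F_i$ form a martingale. For $1\le i\le\nu$ we have $\mu_i=\pi_{r_i}$, and $\mu_{\nu+1}$ is the point mass at $\ell$.

b) Condition on $\mathcal F_i$, with $r_i=k$. For integers $l\ge0$ put $Z(l)=\mu_i((l,\infty))$ and $Z'(l)=\mu_{i+1}((l,\infty))$.

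Consider the event that the reversed chain never goes below $k$, or never returns to $k$ after doing so. If $k$ is a record and this event occurs, the forward chain never goes below $k$ after its first visit there. The conditional probability of the event is therefore at most $\beta_k/b_k=\epsilon_k$.

Let $\zeta$ be its probability given $\mathcal F_{i+1}$. The Markov property at the return to $k$ gives $Z'(l)\le Z(l)+\zeta$ for every $l$. Since $\mathbb EZ'(l)=Z(l)$,

$$\mathbb E(Z(l)-Z'(l))_+=\mathbb E(Z'(l)-Z(l))_+\le\epsilon_k. \tag{12}$$

Put $\Delta_i=\max_l|Z'(l)-Z(l)|$ and $h=\sqrt{\epsilon_k}$. For each $t\in\{h,2h,\dots\}$ with $t\le1$, let $l_t$ be the largest $l$ with $Z(l)\ge t$. Both $Z$ and $Z'$ are nonincreasing, so

$$\Delta_i\le\zeta+h+\sum_t(Z(l_t)-Z'(l_t))_+.$$

By (12), the conditional mean of $\Delta_i$ is at most $3\sqrt{\epsilon_k}$; for $\epsilon_k>1$ this is trivial. Then (11) gives

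$$\mathbb E\sum_{i=1}^\nu\Delta_i\le3s. \tag{13}$$

Next, partition $\{1,\dots,N\}$ into intervals. Let $I(k)$ be the interval containing $k$, and let $\rho$ be the highest record in $I(\ell)$. For $Z=\mu_i(I(r_i))$ and $Z'=\mu_{i+1}(I(r_i))$, inequality (12) bounds the conditional variance of $Z'$ by $2\epsilon_{r_i}$. Jensen's inequality and $\ln(1+t^2)\le t$ give

$$\mathbb E\big[\mathbf 1_{\ell\in I(r_i)}\ln(Z'/Z)\mid\mathcal F_i\big]=\mathbb E\big[Z'\ln(Z'/Z)\mid\mathcal F_i\big]\le Z\ln(1+2\epsilon_{r_i}/Z^2)\le\sqrt{2\epsilon_{r_i}}.$$

The logarithms on the left telescope when summed over $i$. Hence

$$\mathbb E\ln\frac1{\pi_\rho(I(\ell))}\le2s. \tag{14}$$

c) Put $a=e^{-20s}$, $J=\lceil3150s^2\rceil$ and $M_1=\lceil e^{40s}\rceil$. Given $M=M_n$, define

$$W=M^2,\qquad D=W^{50\cdot4^W},\qquad M_{n+1}=M^4D. \tag{15}$$

Since $M_{n+1}\le2^{2^{2^{M_n}}}$, we have $\log^*M_{J+1}=O(s^2)$. It therefore suffices to derive a contradiction from $N\ge M_{J+1}$.

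Partition $\{1,\dots,N\}$ into consecutive blocks of length $M_n$, the last possibly shorter. These partitions are nested. Let $I_n$ be the block containing $\ell$, let $\rho_n$ be its highest record, and put $Z_n=\pi_{\rho_n}(I_n)$. By (14), $\Pr(Z_n<a)\le1/10$.

Let $S_n$ be the sum of $\Delta_i$ over the indices with $\rho_n<r_i\le\rho_{n+1}$. Call $n$ *bad* if $Z_n\ge a$ and $S_n>Z_n/4$.

Put $Y_i=\mu_{i+1}([\ell,\infty))$. For a bad $n$, take the shortest final segment of the sum $S_n$ that exceeds $Z_n/4$. At its last index $Y_i\le Z_n$, so throughout the segment $Y_i\le5Z_n/4$. This segment contributes at least $1/5$ to $\sum_i\Delta_i/\max(Y_i,a)$. Segments for different $n$ are disjoint.

Given $\mathcal F_{i+1}$, the number $\Delta_i$ is known, and $Y_i\le t$ with probability at most $t$. The conditional mean of $1/\max(Y_i,a)$ is thus at most $1+\ln(1/a)\le21s$. By (13), the expected number of bad $n$ is at most $315s^2$.

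Fix $n\le J$ that is bad with probability at most $1/10$, and use the notation (15). With probability at least $4/5$,

$$\pi_r(I_n)\ge Z_n-2S_n\ge a/2\quad\text{for all records }r\in[\rho_n,\rho_{n+1}]. \tag{16}$$

For each block $I$ of the $n$th partition, put $B_I=\{k\le N:\pi_k(I)\ge a/4\}$. A state belongs to at most $4/a$ of these sets, so $\sum_I\sum_{k\in B_I}(1+\kappa_k)\le5s^2N/a$. The blocks that violate

$$\sum_{k\in B_I}(1+\kappa_k)\le W \tag{17}$$

therefore cover at most $5s^2N/(aM)$ states. Also, at most $4N/M^2$ states lie at distance less than $2WD$ from the top of their block in the next partition. By (11), $\ell$ falls in each of these two exceptional sets with probability at most $1/10$.

Thus, with probability at least $1/2$, (16) holds and $\ell$ avoids both sets. In that case there are at most $W$ records in $[\rho_n,\rho_{n+1}]$, and the predecessor of $\rho_{n+1}$ exceeds $\rho_n+WD$. One of these records is more than $D$ below its predecessor.

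There are only $N$ possible values of this record. By (10), some state $k\le N-D$ and some block $I$ satisfying (17) have

$$\pi_k(I)\ge a/2,\qquad \sum_j\lambda_{kj}H_j(k+D)\ge\frac1{2N}. \tag{18}$$

d) We next find a set containing $k$ into which little flow enters and on which no $d_i$ is too small. The flow into a set of nonabsorbing states includes the initial unit at $N$, if the set contains $N$. It equals the flow out of the set.

The function $u_j=\pi_j((l,\infty))$ vanishes for $j\le l$. For $l<j\le N$ it satisfies $w_ju_j=\sum_i\lambda_{ij}u_i+\mathbf 1_{j=N}$. Hence

$$\sum_{i,j\le N}\lambda_{ij}(u_i-u_j)^2\le2\sum_{j\le N}u_j\Big(w_ju_j-\sum_i\lambda_{ij}u_i\Big)\le2.$$

As $\pi_j(I)$ is a difference of two such functions,
$$\sum_{i,j\le N}\lambda_{ij}(\pi_i(I)-\pi_j(I))^2\le8.$$

Since $|B_I|\le W$, some subinterval of $[a/4,a/2)$ of length $a/(4W+4)\ge W^{-2}$ contains no value $\pi_i(I)$. Let $B$ consist of the states whose values lie above it. Then $k\in B\subset B_I$, and the flow into $B$ is at most $8W^4+1\le W^5$.

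Similarly, for one of the numbers $\theta=W^{-10\cdot4^t}$, $t=0,\dots,W$, no $d_i$ with $i\in B$ lies in $(\theta^4,\theta]$. Split $B$ into

$$U=\{i\in B:d_i\le\theta^4\},\qquad V=\{i\in B:d_i>\theta\}.$$

Each unit of flow from $U$ to $V$, of either kind, contributes at least $\theta^2/4$ to $\sum_{i\in B}\kappa_i\le W$. So the flow out of $U$ and the flow into $V$ are each at most $W^5+4W\theta^{-2}\le5W\theta^{-2}$.

Suppose that $k\in U$. On the event (10) with $l=k+D$, consider the last entrance into $U$ up to the last visit to $k$. From that time on, the minimum of the forward trajectory belongs to $U$. From any starting state, this has probability at most $\sum_{i\in U}\beta_i$. Now (7) and (18) give

$$\frac1{2N}\le5W\theta^{-2}\cdot\frac{2W\theta^4}N,$$

which is false because $\theta\le W^{-10}$. Therefore $k\in V$.

e) Put $z_j=D^{-1/2}\sum_{l=k+1}^{k+D}x_j^{(l)}$. Then $z_j\ge0$, $z_k=0$ and $|z_i-z_j|\le\|x_i-x_j\|$. By (8), all coordinates of all the $q_i$ are nonnegative. Together with (18), this gives

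$$\frac{\sqrt D}2\le\sum_{i\in V}\sum_j\lambda_{ij}e^{-z_i}(z_j-z_i)=\sum_{i\in V}\sum_j\lambda_{ij}(e^{-z_i}-e^{-z_j})+\sum_{i\in V}\sum_j\lambda_{ij}\Gamma_{ij},$$

where $\Gamma_{ij}=e^{-z_j}-e^{-z_i}+e^{-z_i}(z_j-z_i)$. By conservation of flow, the first sum on the right is at most the flow into $V$.

For arcs of the first kind, $d_i>\theta$ implies

$$\Gamma_{ij}\le\min\{\tfrac12\|x_j-x_i\|^2,\ \|x_j-x_i\|\}\le2\theta^{-1}\omega_i(x_j-x_i).$$

For arcs of the second kind,

$$\sum_j\lambda''_{ij}\Gamma_{ij}\le w''_i(1+\|\bar x_i-x_i\|)\le2w''_i+\theta^{-1}w''_i\,\omega_i(\bar x_i-x_i).$$

By (17), the flow of the second kind inside $V$ is at most $2W\theta^{-2}$. Adding the flow out of $V$ gives $\sum_{i\in V}w''_i\le7W\theta^{-2}$. Altogether,

$$\tfrac12\sqrt D\le5W\theta^{-2}+2W\theta^{-1}+14W\theta^{-2}\le21W\theta^{-2}.$$

Thus $D<\theta^{-5}\le W^{50\cdot4^W}$, contrary to (15). This proves the Lemma. ∎

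**4.** We turn to the upper bound, and normalize $L=1$. Consider the functions $h$ that equal $\varphi(x)+\frac\mu2\|x-v\|^2+\mathrm{const}$ on $Q$ and $+\infty$ outside $Q$, where $\mu\ge0$. This family is closed under the addition of further such quadratics.

A *halving* for $h$ is a sequence of steps (3) that reduces the distance from any given point to the minimizer of $h$ by at least one half. Its affine combinations may involve $v$, and its coefficients depend only on $\mu$. Let $\mathcal D(t)$ be the least number of steps that suffices for every $\mu\ge1/t$.

For $\mu\ge7$ one step is enough. Indeed, let $p$ minimize $h$ and let $x=T(y,v,\mu)$. Strong convexity of $h$ and of its model, together with (2), gives

$$\mu\|x-p\|^2\le\tfrac12\|p-y\|^2+\tfrac12\|x-y\|^2\le\tfrac32\|p-y\|^2+\|x-p\|^2. \tag{19}$$

Halvings for smaller $\mu$ will be built recursively from the following method for minimizing $h$. Its parameters are $\eta\ge1/7$ and an integer $n\ge1$.

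0) Put $\tilde p_0=\tilde z_0=x_0$, $S=\lceil\log_2(48n^3)\rceil$, $a_k=\eta k/4$ and $B_k=\eta k(k+1)/8$.

1) Iteration $k=1,\dots,n$.

a) Put $h_{-1}=h$ and $u_{-1}=\xi_k=(B_{k-1}\tilde p_{k-1}+a_k\tilde z_{k-1})/B_k$.

b) For $j=0,\dots,S$, put $h_j=h_{j-1}+\frac{4^j}{2\eta}\|\cdot-u_{j-1}\|^2$, and obtain $u_j$ from $u_{j-1}$ by four halvings for $h_j$.

c) Set

$$\tilde p_k=u_S,\qquad \tilde g_k=\frac1\eta\sum_{j=0}^S4^j(u_{j-1}-u_S),\qquad \tilde z_k=\tilde z_{k-1}-a_k\tilde g_k. \tag{20}$$

The outer loop is an accelerated proximal method of the Monteiro–Svaiter type [7]. Step b) is the accumulating regularization of Allen-Zhu [8] and of Lan, Ouyang and Zhang [9]. Here it supplies a very accurate subgradient, whose logarithmic cost is absorbed by taking $\eta$ large.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $N\ge2$ there is a method (3), with fixed coefficients depending only on $N$ and $L$, that on every problem (1) with convex $\varphi$ returns a point $y_N\in Q$ satisfying*

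$$\varphi(y_N)-\varphi^*\le C^{\log^*N}\,\frac{L\|x_0-x^*\|^2}{N^2}.$$

**Proof.** Fix an iteration $k$. Let $u_j^*$ minimize $h_j$, and put $\delta=\|\xi_k-u_0^*\|$. For $j\ge1$, firm nonexpansiveness of the proximal mapping gives

$$\|u_{j-1}-u_j^*\|^2+\|u_j^*-u_{j-1}^*\|^2\le\|u_{j-1}-u_{j-1}^*\|^2.$$

By induction, $\|u_j-u_j^*\|\le16^{-j-1}\delta$. Define

$$p_k=u_S^*,\qquad g_k=\frac1\eta\sum_{j=0}^S4^j(u_{j-1}-p_k)\in\partial h(p_k).$$

Summing geometric series gives $\|p_k-u_0^*\|\le\delta/15$, and $\|u_{j-1}-p_k\|\le\frac{16}{15}16^{-j}\delta$ for $j\ge1$. Hence

$$\|\xi_k-p_k\|\ge\tfrac{14}{15}\delta,\qquad \|\eta g_k-(\xi_k-p_k)\|\le\tfrac{16}{45}\delta.$$

It follows that $\eta\|g_k\|\ge\delta/2$ and

$$\langle g_k,\xi_k-p_k\rangle\ge\tfrac\eta2\|g_k\|^2,\qquad \max\{\|\tilde p_k-p_k\|,\ \eta\|\tilde g_k-g_k\|\}\le2^{-S}\eta\|g_k\|. \tag{21}$$

Let $x^*$ minimize $h$, and put $R=\|x_0-x^*\|$. Define $p_0=z_0=x_0$, $z_k=z_{k-1}-a_kg_k$ and $\bar\xi_k=(B_{k-1}p_{k-1}+a_kz_{k-1})/B_k$. Consider

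$$\mathcal E_0=\tfrac12R^2,\qquad \mathcal E_k=B_k(h(p_k)-h(x^*))+\tfrac12\|z_k-x^*\|^2.$$

Convexity, (21) and $a_k^2\le\eta B_k/2$ imply

$$\mathcal E_k-\mathcal E_{k-1}\le B_k\langle g_k,p_k-\bar\xi_k\rangle+\tfrac12a_k^2\|g_k\|^2\le\frac{B_k}\eta\|\xi_k-\bar\xi_k\|^2.$$

Suppose that $\mathcal E_i\le R^2$ for $i<k$. Then $a_i\|g_i\|=\|z_i-z_{i-1}\|\le3R$ for $1\le i<k$, and (21) gives $\|\xi_k-\bar\xi_k\|\le12n2^{-S}R\le R/(4n^2)$. The increment of $\mathcal E$ is therefore at most $R^2/(64n^2)$. By induction, $\mathcal E_k\le R^2$ for all $k\le n$, and so

$$h(p_n)-h(x^*)\le\frac{8R^2}{\eta n^2},\qquad \|\tilde p_n-p_n\|\le\frac R{4n^3}. \tag{22}$$

Put $K(t)=\sup\{\mathcal D(t')/\sqrt{t'}:1/7\le t'\le t\}$. The number of auxiliary problems solved is at most

$$4n\sum_{j=0}^S\mathcal D(4^{-j}\eta)\le4n\big(2K(\eta)\sqrt\eta+S+1\big). \tag{23}$$

If $\mu\ge1/t$ and $n=\lceil16\sqrt{t/\eta}\,\rceil$, then (22) gives $\|p_n-x^*\|\le R/4$. Thus the method, with output $\tilde p_n$, is itself a halving. For $t\ge\eta$ we obtain

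$$K(t)\le C_1\big(K(\eta)+\eta^{-1/2}\log_2(2+t)\big),$$

where $C_1,C_2,\dots$ denote absolute constants. The choice $\eta=1/7$ shows that $K$ is finite. For $t\ge16$, the choice $\eta=\log_2^2t$ gives $K(t)\le C_2K(\log_2^2t)$. Iterating, $K(t)\le C_3^{\log^*t}$ for $t\ge2$.

Finally, run the method with $\mu=0$, $2\le n\le N$ and $\eta=\log_2^2n$, and return $y=T(\tilde p_n,\tilde p_n,1)$. By (2) and (22),

$$\varphi(y)-\varphi^*\le\varphi(p_n)-\varphi^*+\|p_n-\tilde p_n\|^2\le\frac{9R^2}{(n\log_2n)^2}.$$

By (23), this takes at most $C_4K(N^2)\,n\log_2n$ steps. Choosing the largest $n$ for which this number is at most $N-1$ gives the stated bound. If there is no such $n$, then $N\le2C_4K(N^2)+1$. In that case the single step $T(x_0,x_0,1)$, whose error is at most $R^2$, suffices. ∎

We close with two remarks on the scope of these results.

a) Randomization restores the rate $O(1/k^2)$ in expectation, by the multilevel device used in [4]. Keep $L=1$ and let $\Phi(v)=\min_{x\in Q}\{\varphi(x)+\frac72\|x-v\|^2\}$. Put $u_0=v$ and $u_j=T(u_{j-1},v,7)$, and draw $j\ge1$ with probability $2^{-j}$. By (19), $\hat g=7\cdot2^j(u_{j-1}-u_j)$ is an unbiased estimate of $\Phi'(v)$ with $\|\hat g\|\le3\|\Phi'(v)\|$. It costs two steps on average.

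Nesterov's method with suitably shortened steps has expected error $O(1/k^2)$ on a smooth convex function, provided the gradient estimates are unbiased and their second moment is at most a constant times the squared gradient norm [10]. This applies to $\Phi$, and $\varphi(T(v,v,6))\le\Phi(v)$ by (2). So Theorem 1 separates deterministic from randomized schedules of auxiliary problems.

b) Theorem 1 does not cover discontinuous rules such as backtracking, or methods that read the values and gradients of the individual $f_i$. For continuous methods (3), the optimal factor in front of $LR^2/N^2$ lies between $c\log^*N$ and $C^{\log^*N}$. I have not determined its exact order.

**Literature**

1. Nesterov Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR 269 (1983), 543–547.
2. Drusvyatskiy D., Paquette C. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program. 178 (2019).
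3. Lin H., Mairal J., Harchaoui Z. A universal catalyst for first-order optimization. NeurIPS, 2015.
4. Carmon Y., Jambulapati A., Jin Y., Sidford A. RECAPP: crafting a more efficient catalyst for convex optimization. ICML, 2022.
5. Drori Y., Teboulle M. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145 (2014).
6. Grimmer B., Jo S., Park C. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
7. Monteiro R. D. C., Svaiter B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013).
8. Allen-Zhu Z. How to make the gradients small stochastically. NeurIPS, 2018.
9. Lan G., Ouyang Y., Zhang Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
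10. Vaswani S., Bach F., Schmidt M. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
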